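# A short consistency proof for two-stage estimators of latent group structure in panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main result of Choi and Okui (2024): in a linear panel model with endogenous regressors, their two-stage Kmeans estimators recover the group-specific coefficients and the membership of every unit. The proof applies one elementary least squares inequality four times. It needs neither correct classification in the first stage nor an auxiliary infeasible estimator. A single argument covers grouped and unit-specific first stages, with or without time-varying group effects. Seven of the eight original consistency theorems follow under the original assumptions or fewer. We show that the eighth is false as stated and prove it under a corrected first-stage condition.

## 1 Introduction

This paper revisits the asymptotic theory of instrumental variables (IV) estimation when the coefficients of a panel regression differ across unobserved groups. Choi and Okui (2024), henceforth CO, propose to predict the endogenous regressors from the IVs and then run a Kmeans regression on the predictions. Their TGFE estimator uses a grouped first stage, and their UGFE estimator gives each unit its own first-stage slope. Their main result, spread over Theorems 4–11, is that both procedures are consistent for the coefficients and the memberships.

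Our proof works with fitted values. A least squares fit is as close to the true regression function as any feasible competitor, apart from one cross term involving the error. We use this fact in each stage, first for the whole sample and then for a single unit. Four parts of the original proof become unnecessary.

1. *First-stage classification.* For TGFE, CO show that all first-stage memberships are recovered. We only note that each unit could have chosen a nearly correct first-stage fit, so the fit it did choose is nearly correct too. Its label is irrelevant, and the separation, mixing and tail conditions on each unit's first-stage signal are dropped.
2. *The infeasible estimator.* CO introduce a further Kmeans estimator based on the population first stage. They transfer its properties through a classification lemma for approximate minimizers. We compare two feasible fits directly.
3. *The growing regression.* CO rewrite the unit-specific first stage as a regression whose number of regressors grows with $N$. Here TGFE and UGFE differ only in the choice of one competitor.
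4. *The probability accounting.* CO bound the misclassification probability by twelve terms, which they evaluate with the help of the exponential inequality of Merlevède, Peligrad and Rio (2011). The claimed rate is equivalent to plain consistency when $N$ grows polynomially in $T$. A moment bound, proved below, is then enough.

We obtain CO's Theorems 4–10 in full, which includes all of their consistency results for TGFE. Their Theorem 11, on UGFE classification with time effects, cannot be proved as printed. We give a counterexample and a corrected statement. We do not revisit their results on the GMM objective function or on selecting the number of groups.

### Related literature

We know of no proof of the two-stage results other than CO's, which builds on Bonhomme and Manresa (2015). We also owe two devices to Bonhomme and Manresa: the cross-sectional bound in Lemma 1 and the matching of estimated to true groups in Lemma 2. Our proof of coefficient consistency is a condensed form of that line of argument, and the main savings concern classification. Dzemski and Okui (2020) give a short unit-by-unit classification argument for a model with only group intercepts, and Nishi (2025) extends the theory to small groups. Both treat a single stage.

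The idea that a Kmeans fit can be accurate without recovering a true partition appears in Liu, Shang, Zhang and Zhou (2020) and Bonhomme, Lamadon and Manresa (2022). Our main tool is the standard "basic inequality" of least squares (see van de Geer 2000). Bounding moments through gaps between time indices, as in Lemma 3, is also classical (see Doukhan and Louhichi 1999).

**Organization of the paper.** Section 2 sets out the model. Section 3 defines the estimators, states the theorems and relates our assumptions to CO's. Section 4 presents the counterexample, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

For $i\le N$ and $t\le T$, we observe an outcome $y_{it}$, regressors $x_{it}\in\mathbb R^d$ and IVs $z_{it}\in\mathbb R^m$ that satisfy

$$
y_{it}=x_{it}'\beta^0_{g_i^0}+\alpha^0_{g_i^0t}+u_{it},\qquad
x_{it}=w_{it}+v_{it},\qquad
w_{it}\equiv\Pi_i^{0\prime}z_{it}+\mu^0_{k_i^0t}.
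$$

The memberships $g_i^0\in\{1,\dots,G\}$ and $k_i^0\in\{1,\dots,K\}$ are unknown, and $d,m,G,K$ are fixed. The parameters $\beta_g,\alpha_{gt},\Pi_i,\mu_{kt}$ range over sets $\mathcal B,\mathcal A,\mathbf\Pi,\mathcal M$. The time effects $\alpha^0$ and $\mu^0$ may be random.

The first stage is *grouped* if $\Pi_i^0=P^0_{k_i^0}$ for some $P_1^0,\dots,P_K^0\in\mathbf\Pi$. It is *unit-specific* if no such restriction is imposed. The *baseline model* has no time effects: $\mathcal A=\{0\}$ and $\mathcal M=\{0\}$, with $K=1$ if the first stage is unit-specific.

Omitting the index $t$ denotes a whole time series. For scalar or vector series, let

$$
\langle a,b\rangle\equiv\frac1T\sum_{t=1}^Ta_t'b_t,\qquad \|a\|_T^2\equiv\langle a,a\rangle .
$$

We write $\mathbb E_N$ for the sample average over $i$ and $\|\cdot\|$ for the Frobenius norm. We also set

$$
\varepsilon_{it}\equiv(u_{it},v_{it}')',\qquad
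s_i\equiv\Bigl\|\frac1T\sum_{t=1}^Tz_{it}\varepsilon_{it}'\Bigr\|,\qquad
f_{ig}\equiv w_i'\beta_g^0+\alpha_g^0 .
$$

Then $y_i=f_i+e_i$, where $f_i\equiv f_{ig_i^0}$ and $e_i\equiv u_i+v_i'\beta^0_{g_i^0}$. Limits are taken as $N,T\to\infty$, and "w.p.a.1" means with probability approaching one.

## 3 Two-stage estimation

CO's estimators are computed as follows. Any measurable choice of minimizers is allowed.

1. Minimize $\mathbb E_N\|x_i-\Pi_i'z_i-\mu_{k_i}\|_T^2$ over slopes, time effects and memberships. TGFE, used for a grouped first stage, imposes $\Pi_i=P_{k_i}$. UGFE does not. Set $\hat w_i\equiv\hat\Pi_i'z_i+\hat\mu_{\hat k_i}$.
2. Minimize $\mathbb E_N\|y_i-\hat w_i'\beta_{g_i}-\alpha_{g_i}\|_T^2$ in the same way, obtaining $\hat\beta_g$, $\hat\alpha_g$ and $\hat g_i$.

A homogeneous first stage is the case of TGFE with $K=1$.

### 3.1 Consistency of the coefficients

The rank and separation conditions have the same form in every stage. Each stage has group parameters $\theta_h^0$ and quadratic forms $q_i$:

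| Stage | $\theta$ | $\theta_h^0$ | $q_i(\theta)$ |
|---|---|---|---|
| Second | $(b,a)$ | $(\beta_h^0,\alpha_h^0)$ | $\lVert w_i'b+a\rVert_T^2$ |
| First, TGFE | $(b,a)$ | $(P_h^0,\mu_h^0)$ | $\lVert b'z_i+a\rVert_T^2$ |
| First, UGFE | $a$ | $\mu_h^0$ | $\min_{b\in\mathbb R^{m\times d}}\lVert b'z_i+a\rVert_T^2$ |

Here $\|\theta\|^2\equiv\|b\|^2+\|a\|_T^2$, with the first term omitted in the last row. In the baseline model, $a$ is fixed at zero.

A stage with true memberships $h_i^0$ is *identified* if, for some $c>0$, the following hold w.p.a.1:

- **(R)** For every assignment $(h_i)_{i\le N}$ and every group $h$, there is a group $l$ such that $\mathbb E_N[\mathbf 1\{h_i^0=h,\,h_i=l\}\,q_i(\theta)]\ge c\|\theta\|^2$ for all $\theta$.
- **(S)** $\mathbb E_N\,q_i(\theta_h^0-\theta_l^0)\ge c$ whenever $h\ne l$.

**Assumption A.** *For some constant $M$:*

*(a) The sets $\mathcal B,\mathcal A,\mathbf\Pi,\mathcal M$ are compact and contain the true values.*

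*(b) $E[\mathbb E_N\|z_i\|_T^2]\le M$ and $E[\mathbb E_Ns_i^2]\le M/T$.*

*(c) If there are time effects, then for both $\zeta=u$ and $\zeta=v$,*

$$
\frac1N\sum_{i,j}|E\langle\zeta_i,\zeta_j\rangle|\le M,\qquad
\frac1{N^2}\sum_{i,j}\operatorname{Var}\langle\zeta_i,\zeta_j\rangle\le\frac MT .
$$

*(d) The second stage is identified.*

Part (b) expresses the exogeneity of the IVs, and part (d) their relevance. Part (c) limits the dependence among the errors.

**Theorem 1.** *Under Assumption A, for both TGFE and UGFE, the estimated groups can be labeled so that*

$$
\max_g\bigl(\|\hat\beta_g-\beta_g^0\|^2+\|\hat\alpha_g-\alpha_g^0\|_T^2\bigr)\to_p0 .
$$

*In particular, $\hat\beta$ and $\hat\alpha$ are consistent in Hausdorff distance.*

### 3.2 Consistency of the group memberships

Call a scalar array $W_{it}$ *regular* if, for every $p\ge1$, there is a constant $C_p$ not depending on $i,t,N,T$ with two properties: $E|W_{it}|^p\le C_p$, and the strong mixing coefficient of $\{W_{it}\}_t$ at lag $j$ is at most $C_pj^{-p}$. A vector or matrix array is regular if each entry is.

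**Assumption B.**

*(a) The first stage is identified.*

*(b) For some $M$ and all $\eta,\delta>0$, $\max_i\Pr(\|z_i\|_T^2>M)+\max_i\Pr(s_i>\eta)=o(T^{-\delta})$.*

*(c) For $g\ne h$, the array $f_{igt}-f_{iht}$ is regular and $\liminf\min_iE\|f_{ig}-f_{ih}\|_T^2>0$.*

*(d) If there are time effects, then $\varepsilon_{it}$ is regular, and the following arrays are regular with mean zero for all $g,h,k,l$:*

$$
(\mu_{kt}^0-\mu_{lt}^0)'v_{it},\qquad
\mu^0_{k_i^0t}\varepsilon_{it}',\qquad
(\alpha_{gt}^0-\alpha_{ht}^0)\varepsilon_{it}. \tag{1}
$$

Part (c) makes the structural groups distinguishable for every unit. No counterpart is required for the first-stage groups. Part (a) holds automatically for UGFE in the baseline model.

**Theorem 2.** *Under Assumptions A and B, for both TGFE and UGFE, with the labeling of Theorem 1 and for every $\delta>0$,*

$$
\Pr\Bigl(\max_{i\le N}|\hat g_i-g_i^0|>0\Bigr)=o(1)+o(NT^{-\delta}).
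$$

### 3.3 Relation to the original assumptions

The table lists the assumptions of CO that imply each of ours, using the numbering of their May 2024 version.

| | TGFE, baseline | UGFE, baseline | TGFE, time effects | UGFE, time effects |
|---|---|---|---|---|
| A(a) | 3(a) | 3(a), 7(a) | 3(a), 9(a) | 3(a), 7(a), 9(a) |
| A(b) | 3(b–d) | 3(b–d) | 3(b–d) | 3(b–d) |
| A(c) | void | void | 9(b–e) | 9(b–e) |
| A(d) | 3(e,f) | 7(b,c) | 9(f,g) | 13 |
| **Theorem 1 gives** | **CO Thm 4** | **CO Thm 6** | **CO Thm 8** | **CO Thm 10** |
| B(a) | 4 | void | 10 | see Section 4 |
| B(b) | 5(b,c), 6(b) | 5(b,c), 6(b) | 5(b,c), 6(b) | 5(b,c), 6(b) |
| B(c) | 6(a,c,d) | 8 | 12 | 16 |
| B(d) | void | void | 11(b,c), 12(b,c) | 15, 16(b,c) |
| **Theorem 2 gives** | **CO Thm 5** | **CO Thm 7** | **CO Thm 9** | **CO Thm 11, corrected** |

Beyond changes of notation, the implications use four observations.

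- The trace $\|z_i\|_T^2$ of $T^{-1}\sum_tz_{it}z_{it}'$ is at most $m$ times its spectral norm.
- CO bound the smallest eigenvalues of the matrices that represent the forms in (R) in the coordinates $(b,a_1/\sqrt T,\dots,a_T/\sqrt T)$. For the first stage, apply their bound to each of the $d$ equations and add.
- CO's separation conditions generally place a minimum over pairs of groups inside the average or expectation. This implies our pairwise versions.
- Their exponential-type mixing and tail bounds imply regularity. They assume that the products in (1) are mixing and centered, and these products have bounded moments because the time effects are bounded.

We do not use CO's Assumptions 5(a,d,e) or 11(a), or the parts of 11(b,c) that involve $z_{it}$.

## 4 A first-stage rank condition cannot be omitted

For UGFE with time effects, CO's Assumption 14 asks only that the first-stage groups be large and have distinct time effects. This allows an estimated time effect to be offset by the slopes of almost all units while it absorbs the error of one remaining unit.

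Take $d=m=K=1$ and $G=2$, and let all four parameter sets be $[-3,3]$. Set $\beta_1^0=0$, $\beta_2^0=1$ and $\alpha^0=\mu^0=0$. Let $(g_i^0,\Pi_i^0)$ cycle through the six elements of $\{1,2\}\times\{1,2,3\}$, starting from $(1,1)$. With independent uniform signs $r_t\in\{-1,1\}$, put

$$
(z_{1t},v_{1t},u_{1t})=(1,r_t,2r_t),\qquad
(z_{it},v_{it},u_{it})=(r_t,0,0)\quad\text{for } i\ge2 .
$$

**Proposition 1.** *This design satisfies all hypotheses of CO's Theorem 11, as well as their Assumption 13. Yet w.p.a.1, UGFE with time effects misclassifies unit 1 and classifies all other units correctly.*

Taking $N=T$ and $\delta=2$ contradicts that theorem. The original proof bounds a Gram matrix below by a block diagonal matrix, discarding the cross products between IVs and time dummies. That step is invalid.

Theorem 2 provides the correction: include Assumption 13, which CO's proof already uses, and replace Assumption 14 by B(a). Condition (R) is then their 14(a) with $I_T$ replaced by the projection onto the orthogonal complement of unit $i$'s IVs. Such projections are familiar from random coefficient models (Chamberlain 1992). Given (R), condition (S) follows from their 14(b) when the time effects are nonrandom.

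## 5 Conclusion

The second stage depends on the first only through its fitted values. Accuracy of these values on average yields consistent coefficients, and accuracy for every unit yields correct memberships. Both kinds of accuracy follow from comparing a least squares fit with one feasible alternative, so the first-stage groups never have to be recovered.

## References

Bonhomme, S., T. Lamadon and E. Manresa (2022). Discretizing unobserved heterogeneity. *Econometrica* 90, 625–643.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184, and supplement.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Choi, J. and R. Okui (2024). Latent group structure in linear panel data models with endogenous regressors. arXiv:2405.08687.

Doukhan, P. and S. Louhichi (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Processes and their Applications* 84, 313–342.

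Dzemski, A. and R. Okui (2020). Convergence rate of estimators of clustered panel models with misclassification. arXiv:2008.04708.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Liu, R., Z. Shang, Y. Zhang and Q. Zhou (2020). Identification and estimation in panel models with overspecified number of groups. *Journal of Econometrics* 215, 574–590.

Merlevède, F., M. Peligrad and E. Rio (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields* 151, 435–474.

Nishi, M. (2025). K-means panel data clustering in the presence of small groups. arXiv:2508.15408.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

## Appendix: Proofs of theorems

Throughout, $C$ denotes constants that do not depend on $i$, $N$ or $T$.

### A.1 Lemmas

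In any inner product space, expanding the squares gives the basic inequality:

$$
\|f+e-\phi\|\le\|f+e-\psi\|
\quad\Longrightarrow\quad
\|\phi-f\|^2\le\|\psi-f\|^2+2\langle e,\phi-\psi\rangle. \tag{$*$}
$$

We take $\phi$ to be the least squares fit and $\psi$ a feasible competitor. The inner product is $\mathbb E_N\langle\cdot,\cdot\rangle$ for Theorem 1 and that of a single unit for Theorem 2.

**Lemma 1.** *Suppose A(b,c) hold. Let $\phi_i=z_i'b_i+a_i$ be scalar series, where $b_i$ and $a_i$ may depend on the data. Assume that $\|b_i\|\le C$, that $\|a_i\|_T\le C$, and that at most $C$ of the series $a_1,\dots,a_N$ are distinct, with $a_i=0$ in the baseline model. Then $\mathbb E_N|\langle\xi_i,\phi_i\rangle|=o_p(1)$ for each entry $\xi$ of $\varepsilon$.*

**Lemma 2.** *Suppose A(a,b) hold, a stage is identified, and its estimates satisfy $\mathbb E_N\,q_i(\hat\theta_{\hat h_i}-\theta^0_{h_i^0})=o_p(1)$. Then, after relabeling, $\max_h\|\hat\theta_h-\theta_h^0\|=o_p(1)$.*

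**Lemma 3.** *If $W_{it}$ is a regular scalar array and $N=O(T^\delta)$, then $\max_i|T^{-1}\sum_t(W_{it}-EW_{it})|=o_p(1)$.*

### A.2 Proofs of lemmas

**Proof of Lemma 1.** The terms $z_i'b_i$ contribute at most $C\,\mathbb E_Ns_i=o_p(1)$. With time effects, let $a$ be one of the distinct series and let $\sigma_i$ be the sign of $\langle\xi_i,a\rangle$. Then

$$
\mathbb E_N|\langle\xi_i,a\rangle|
=\langle\mathbb E_N\sigma_i\xi_i,a\rangle
\le C\|\mathbb E_N\sigma_i\varepsilon_i\|_T
\le C\Bigl(\frac1{N^2}\sum_{i,j}\bigl(|\langle u_i,u_j\rangle|+|\langle v_i,v_j\rangle|\bigr)\Bigr)^{1/2}.
$$

The bound does not involve $a$. By A(c) and $E|X|\le|EX|+(\operatorname{Var}X)^{1/2}$, the quantity under the root has mean at most $2(M/N+\sqrt{M/T})$. Now sum over the distinct series. ∎

**Proof of Lemma 2.** Let $\hat\theta_{\pi(h)}$ be the estimate nearest to $\theta_h^0$, and put $\Delta\equiv\max_h\|\hat\theta_{\pi(h)}-\theta_h^0\|$. Condition (R), applied to the estimated assignment, gives w.p.a.1

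$$
c\Delta^2\le\mathbb E_N\,q_i(\hat\theta_{\hat h_i}-\theta^0_{h_i^0})=o_p(1).
$$

In every stage, $q_i(\theta)\le C(1+\|z_i\|_T^2)\|\theta\|^2$. If $\pi(h)=\pi(l)$ for some $h\ne l$, then $\|\theta_h^0-\theta_l^0\|\le2\Delta$, and so

$$
\mathbb E_N\,q_i(\theta_h^0-\theta_l^0)\le C(1+\mathbb E_N\|z_i\|_T^2)\Delta^2=o_p(1).
$$

Condition (S) excludes this w.p.a.1. Hence $\pi$ is a permutation w.p.a.1, and we relabel by it. ∎

**Proof of Lemma 3.** We use Davydov's inequality (Hall and Heyde 1980, Corollary A.2). If $U$ and $V$ generate $\sigma$-fields with strong mixing coefficient $\lambda$, then $|\operatorname{Cov}(U,V)|\le8\lambda^{1/2}(EU^4\,EV^4)^{1/4}$.

Center the array, drop the index $i$, and fix an integer $p>2\delta$. Expand $E(\sum_tW_t)^{2p}$ into terms $E[W_{t_1}\cdots W_{t_{2p}}]$, which are uniformly bounded by Hölder's inequality. Sort the indices of each term and cut them into blocks at every gap larger than $\sqrt T$. There are $O(T^jT^{(2p-j)/2})$ terms with $j$ blocks, so those with $j\le p$ contribute $O(T^{3p/2})$.

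A term with $j>p$ has a block consisting of a single index $t$. Let $U$ and $V$ be the products of the earlier and later factors, with empty products equal to one. Since $EW_t=0$,

$$
E[UW_tV]=\operatorname{Cov}(U,W_tV)+E[U]\operatorname{Cov}(W_t,V).
$$

Each covariance is zero or spans a gap larger than $\sqrt T$. By Davydov's inequality and regularity, both are uniformly $O(T^{-2p})$, so these terms contribute $O(1)$.

Thus $E(T^{-1}\sum_tW_{it})^{2p}\le CT^{-p/2}$ for all $i$. By Markov's inequality and a union bound, the maximum exceeds $\eta$ with probability at most $CN\eta^{-2p}T^{-p/2}\to0$. ∎

### A.3 Proof of Theorem 1

Write $\hat f_{ig}\equiv\hat w_i'\hat\beta_g+\hat\alpha_g$ and $\hat f_i\equiv\hat f_{i\hat g_i}$.

**Step 1: first stage, on average.** The true fit $w_i$ is feasible, so $(*)$ gives

$$
\mathbb E_N\|\hat w_i-w_i\|_T^2\le2\,\mathbb E_N\langle v_i,\hat w_i-w_i\rangle=o_p(1). \tag{2}
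$$

Lemma 1 applies to each entry of $\hat w_i-w_i$, because its time effect is determined by the pair $(\hat k_i,k_i^0)$.

**Step 2: second stage, on average.** Take the competitor $\psi_i=\hat w_i'\beta^0_{g_i^0}+\alpha^0_{g_i^0}$. By $(*)$ and (2),

$$
\mathbb E_N\|\hat f_i-f_i\|_T^2\le C\,\mathbb E_N\|\hat w_i-w_i\|_T^2+2\,\mathbb E_N\langle e_i,\hat f_i-\psi_i\rangle=o_p(1).
$$

Lemma 1 applies because $e_i$ is a combination of the entries of $\varepsilon_i$ with bounded weights, and the time effect in $\hat f_i-\psi_i$ is determined by $(\hat k_i,\hat g_i,g_i^0)$. For the second-stage forms,

$$
q_i(\hat\theta_{\hat g_i}-\theta^0_{g_i^0})=\|(\hat f_i-f_i)-(\hat w_i-w_i)'\hat\beta_{\hat g_i}\|_T^2 .
$$

The average of this quantity is therefore $o_p(1)$, and Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 2

Let $p_{NT}$ be the misclassification probability. We must show that $p_{NT}/(1+NT^{-\delta})\to0$. If this ratio stays above some $\eta>0$ along a subsequence, then along it $p_{NT}>\eta$ and, because $p_{NT}\le1$, also $N\le T^\delta/\eta$. It therefore suffices to prove that $p_{NT}\to0$ when $N=O(T^\delta)$.

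Assume this growth condition. From here on, *all $o_p$ and $O_p$ terms are uniform in $i$ and in the group labels.* Assumption B(b) and a union bound give $\|z_i\|_T=O_p(1)$ and $s_i=o_p(1)$. Squares of regular arrays are regular, so B(c) and Lemma 3 give, for some $c>0$,

$$
\min_i\min_{g\ne h}\|f_{ig}-f_{ih}\|_T\ge c\quad\text{w.p.a.1}. \tag{3}
$$

With time effects, B(d) and Lemma 3 also give

$$
\|\varepsilon_i\|_T=O_p(1),\quad\text{and the arrays in (1) have time averages that are } o_p(1). \tag{4}
$$

**Step 3: first stage, unit by unit.** For either estimator, the first-stage forms satisfy $q_i(\hat\theta_{\hat k_i}-\theta^0_{k_i^0})\le\|\hat w_i-w_i\|_T^2$. By (2) and Lemma 2, we can label the first-stage groups so that $\|\hat\mu_k-\mu_k^0\|_T=o_p(1)$ and, for TGFE, $\|\hat P_k-P_k^0\|=o_p(1)$.

Without affecting any other unit, unit $i$ could have been given the fit

$$
\psi_i=\hat P_{k_i^0}'z_i+\hat\mu_{k_i^0}\quad\text{(TGFE)},\qquad
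\psi_i=\Pi_i^{0\prime}z_i+\hat\mu_{k_i^0}\quad\text{(UGFE)}.
$$

In both cases $\|\psi_i-w_i\|_T=o_p(1)$. Optimality gives $\|x_i-\hat w_i\|_T\le\|x_i-\psi_i\|_T$, so by $(*)$,

$$
\|\hat w_i-w_i\|_T^2\le\|\psi_i-w_i\|_T^2+Cs_i+2\langle v_i,\hat\mu_{\hat k_i}-\hat\mu_{k_i^0}\rangle .
$$

The last term is zero in the baseline model. Otherwise, by (4) and Cauchy–Schwarz, it equals $2\langle v_i,\mu^0_{\hat k_i}-\mu^0_{k_i^0}\rangle+o_p(1)$. This is $o_p(1)$ whatever the value of $\hat k_i$, since (4) covers all pairs of labels. Hence $\|\hat w_i-w_i\|_T=o_p(1)$.

**Step 4: second stage, unit by unit.** Step 3, Theorem 1 and $\|w_i\|_T=O_p(1)$ give

$$
\|\hat f_{ig}-f_{ig}\|_T=o_p(1)\quad\text{for all } g. \tag{5}
$$

Put $g=g_i^0$ and $h=\hat g_i$. Unit $i$ could have been assigned to group $g$, so $(*)$ gives

$$
\|\hat f_{ih}-f_{ig}\|_T^2\le\|\hat f_{ig}-f_{ig}\|_T^2+2\langle e_i,\hat f_{ih}-\hat f_{ig}\rangle. \tag{6}
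$$

In the baseline model, the inner product is at most $Cs_i=o_p(1)$. Otherwise, by (4), (5) and Cauchy–Schwarz, it differs by $o_p(1)$ from

$$
\langle e_i,f_{ih}-f_{ig}\rangle
=\langle e_i,z_i'\Pi_i^0(\beta_h^0-\beta_g^0)\rangle
+\langle e_i,\mu_{k_i^0}^{0\prime}(\beta_h^0-\beta_g^0)\rangle
+\langle e_i,\alpha_h^0-\alpha_g^0\rangle .
$$

The first term is at most $Cs_i$ in absolute value, and the other two are $o_p(1)$ by (4).

Now (5) and (6) yield $\max_i\|f_{i\hat g_i}-f_{ig_i^0}\|_T=o_p(1)$. By (3), w.p.a.1 we have $\hat g_i=g_i^0$ for every $i$. ∎

**Remark.** For TGFE in the baseline model, Step 3 uses only that each $P_k^0$ has some estimate near it, which follows from (R) alone. The first-stage condition (S), CO's Assumption 4(b), can then be dropped as well. Theorem 2 thus holds even if two first-stage groups share the same coefficient.

### A.5 Proof of Proposition 1

We first check CO's assumptions. All series are bounded and i.i.d. over time, and $E[z_{it}\varepsilon_{it}']=0$. This gives their moment and mixing conditions and, with Hoeffding's inequality, their tail conditions. The arrays in (1) vanish. The products $u_{it}u_{jt}$ and $v_{it}v_{jt}$ are nonrandom and vanish unless $i=j=1$, which gives 9(b–e). Assumption 14 is trivial for $K=1$. Second-stage separation holds because $\|f_{i2}-f_{i1}\|_T=\Pi_i^0\ge1$.

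For the rank condition 13(a), fix a true group and an assignment. For each slope $p\in\{1,2,3\}$, one of the two assigned labels receives at least half of the group's units with that slope. Some two slopes $p\ne\tilde p$ select the same label. Put $X=\|pbr+a\|_T$ and $Y=\|\tilde pbr+a\|_T$. For that label, the form in (R) is at least

$$
\frac{\lfloor N/6\rfloor}{2N}(X^2+Y^2).
$$

Since $\|r\|_T=1$, the triangle inequality gives $|b|\le X+Y$ and $\|a\|_T\le4(X+Y)$. Hence $X^2+Y^2\ge(b^2+\|a\|_T^2)/34$, which proves 13(a). In particular, Theorem 1 applies.

The first-stage objective is zero at $\mu_t=r_t$, $\Pi_1=1$ and $\Pi_i=\Pi_i^0-1$ for $i\ge2$. Every minimizer therefore has $\hat w_i=x_i$ for all $i$. By Theorem 1, uniformly in $i$, the second-stage losses of unit $i$ in groups 1 and 2 are

$$
\|y_i\|_T^2+o_p(1)\qquad\text{and}\qquad\|y_i-x_i\|_T^2+o_p(1).
$$

For $i\ge2$, we have $y_i=\beta^0_{g_i^0}x_i$ and $\|x_i\|_T\ge1$, so all these units are classified correctly w.p.a.1. For unit 1, $y_{1t}=2r_t$ and $x_{1t}=1+r_t$, so the two losses converge in probability to $4$ and $2$. Unit 1 belongs to group 1 but is assigned to group 2 w.p.a.1. ∎
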